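\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\hW}{\widehat{\mathrm{W}}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\WMMD}{\mathrm{WMMD}}
\newcommand{\Lip}{\mathrm{Lip}_1}

\title{The Dirichlet Process Wasserstein Statistic Below the Order of Its Bias: Model Comparison and Parametric Rates for WMMD Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fazeli-Asl and Zhang proved that the Wasserstein distance between a finite draw from a Dirichlet process posterior and a generated sample converges to the population distance. They also proved consistency of the generator that minimizes the sum of the Wasserstein distance and the maximum mean discrepancy (WMMD). For data of dimension $p\ge3$ and effective sample size $m$, known results sharpen both statements to an error of order $m^{-1/p}$, which is the size of the bias of the statistic. We go below this order. When generated points are plentiful, the statistic separates a generative model from the truth as soon as their distance is any fixed fraction of the bias. At smaller distances its slope in the generator parameter vanishes asymptotically. It follows that a well-specified, first-order identifiable WMMD generator converges at the rate $m^{-1/2}$ in every dimension $p\ge 3$, with a Gaussian limit. With plentiful generated points the error is $o(m^{-1/p})$ even without identifiability and without the MMD term.
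\end{abstract}

\section{Introduction}

Bayesian non-parametric learning (BNPL) fits a generative model in two steps. A distribution is drawn from a Dirichlet process (DP) posterior, and the generator is then brought as close to this draw as possible. Fazeli-Asl and Zhang (2023) measure closeness with a statistic $\hW(G)$, the Wasserstein distance between a finite posterior draw and a sample from the model $G$. Their main theorem says that $\hW(G)$ converges in probability to $\W(P,G)$. Here $P$ is the data distribution when the data dominate, and the base measure when the prior dominates. A corollary says that the limit vanishes exactly when $G=P$, and a companion theorem gives consistency of the trained generator.

Present theory supplies a rate. If $P$ has dimension $p\ge3$ and $m$ is the effective sample size, the error is of order $r=m^{-1/p}$. This order is attained at $G=P$. The rate gives no information about models within distance $r$ of the truth, which are the models that training must choose between. If the bias decreased in some direction, the minimizer would follow it, and the Wasserstein term would destroy the parametric accuracy of the maximum mean discrepancy (MMD).

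We show that this does not happen. Our main theorem describes the centered statistic $\hW(G)-\hW(P)$ in both regimes, for singular as well as absolutely continuous $P$. When generated points are plentiful, its mean is comparable to $\W(P,G)$ up to an additive error $\varepsilon r$, for every $\varepsilon>0$ and uniformly over a fixed neighborhood of $P$. Along a differentiable generator it is bounded below by minus a vanishing multiple of the parameter distance, at all scales simultaneously. As a result, the accuracy guarantee for the WMMD generator improves from $m^{-1/p}$ to $m^{-1/2}$.

Section~\ref{sec:back} recalls the construction and the earlier results. Section~\ref{sec:stat} contains the main theorem, and Section~\ref{sec:gen} applies it to the trained generator. Section~\ref{sec:concl} lists what remains open. The supporting lemmas are proved in the appendix.

\section{Background Work}\label{sec:back}

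\subsection{BNPL with the WMMD Loss}

Let $X_1,\dots,X_n$ be i.i.d.\ from $F$ on $\R^d$. Under the prior $DP(a,H)$ the posterior is $DP(s,H^*)$, where $s=a+n$ and $H^*=(aH+\sum_j\delta_{X_j})/s$. Its approximation by Ishwaran and Zarepour (2002) is
\[
\mu=F_N^{\rm pos}=\sum_{i=1}^N J_i\delta_{X_i^{\rm pos}},\qquad X_i^{\rm pos}\overset{i.i.d.}{\sim}H^*,\qquad (J_i)\sim{\rm Dir}(s/N,\dots,s/N),
\]
with weights independent of everything else. Let $\widehat G$ be the empirical law of $M$ further independent draws from $G$, where $N\le M\le\infty$ and $M=\infty$ means $\widehat G=G$. Put
\[
\hW(G)=\W(\mu,\widehat G),\qquad \W(G,G')=\sup_{f\in\Lip}(G-G')(f).
\]
Here $G(f)=\int f\,dG$ and $\Lip$ is the class of $1$-Lipschitz functions, which we call critics. For a kernel with feature map $\varphi$, put $\MMD(G,G')=\|(G-G')(\varphi)\|$ and $\WMMD=\W+\MMD$.

Fazeli-Asl and Zhang (2023) take $M=N$ in their main theorem and their algorithm, and $M=\infty$ in the proof of their accuracy theorem. They represent the critics by a neural network and identify the resulting supremum with $\W$. We work with $\W$ itself.

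\subsection{Convergence Rates for Wasserstein Statistics}

Wasserstein contraction of the DP posterior was studied by Camerlenghi et al.\ (2022). Passeggeri et al.\ (2026) obtain for it the empirical rate of Fournier and Guillin (2015), and Catalano and Lavenant (2024) bound the error of finite approximations. In the worst case no estimator of $\W$ has error of smaller order than $(n\log n)^{-1/d}$ (Niles-Weed and Rigollet, 2022).

The leading constant of the bias is studied by Dobri\'c and Yukich (1995) and Barthe and Bordenave (2013), for importance weights by Coste and Goldman (2026), and in the plane by Armegioiu et al.\ (2026). Those results concern the level of the statistic. Our concern is its dependence on $G$ below that level. Centering by the value at the truth was proposed for the $2$-Wasserstein distance by Papp and Sherlock (2022).

\subsection{Minimum Distance Estimation}

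Minimum Wasserstein estimators are consistent (Bassetti et al., 2006), and Bernton et al.\ (2019) give root-$n$ asymptotics on the line. In higher dimension the parametric rates we know of require another loss, such as a smoothed distance (Goldfeld et al., 2020) or the MMD alone (Briol et al., 2019; Dellaporta et al., 2022). Sample Wasserstein gradients are biased (Bellemare et al., 2017). For a loss containing the unregularized $\W$, we know of no earlier general bound better than the order $r$ given by the triangle inequality.

Several ingredients of our proofs have precedents. Lemma~\ref{lem:flat} is a dual, weighted form of the principle that boundary conditions do not affect the leading matching cost; see Barthe and Bordenave (2013) and Huesmann and Wachtel (2026). We prove it with affine boundary data, as in Dal Maso and Modica (1986), and a weak form of the quantitative differentiation of Dorronsoro (1985). Lemma~\ref{lem:rigid} rests on the stability of semi-discrete transport cells, a theme of Bansil and Kitagawa (2022). Inequality~\eqref{eq:semi} is an analogue of the semiconcavity of the squared $2$-Wasserstein distance (Ambrosio et al., 2008).

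\section{The Wasserstein Statistic Below the Order of Its Bias}\label{sec:stat}

All distributions have finite means. Put $m=\min(s,N)$, and let $m\to\infty$ in one of two regimes:
\[
\text{(R1)}\quad a/s=O(m^{-1/2}),\ \ P:=F;\qquad\qquad \text{(R2)}\quad n/s=O(m^{-1/2}),\ \ P:=H.
\]
They contain the two cases of Fazeli-Asl and Zhang (2023), namely fixed $a$ and fixed $n$. We assume the following throughout.
\begin{itemize}
\item[(A)] $P$ is the law of $g_0(Z)$, where $g_0:\R^p\to\R^d$ is Lipschitz, $p\ge3$, and $Z\sim\gamma$ has a density and a finite second moment. Moreover, $P$ has a density $\rho$ with respect to $p$-dimensional Hausdorff measure.
\end{itemize}
By the area formula, the last condition holds if $\nabla g_0$ has rank $p$ almost everywhere. Taking $g_0$ to be the identity covers every density on $\R^d$, $d\ge3$, with a finite second moment.

We write $r=m^{-1/p}$, so that $m^{-1/2}=o(r)$. Constants $c,C>0$ may depend on fixed objects and tolerances, but not on $m$. \emph{The letter $U$ denotes a nonnegative random variable with $\E U\le Cm^{-1/2}$.} It may change from line to line, and never depends on the generator parameter.

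Let $\Delta(G)=\E\hW(G)-\E\hW(P)$. The benchmark that we improve is
\begin{equation}\label{eq:base}
cr\le\E\hW(P)\le Cr,\qquad \W(P,G)-Cr\le\Delta(G)\le\W(P,G)
\end{equation}
for large $m$; see Appendix~\ref{app:A}. Neighborhoods of a possibly singular $P$ are defined as follows, with $E^\theta$ denoting the set of points within distance $\theta$ of $E$.

\begin{definition}
A \emph{chart} is a compact set $E\subset\R^d$ on which $\rho$ is bounded, together with an orthogonal projection $\pi$ onto a $p$-dimensional subspace such that $|x-y|\le2|\pi x-\pi y|$ on $E$. Finitely many charts $(E_k,\pi_k)$ and a number $\theta>0$ define a \emph{neighborhood} of $P$. It consists of the $G$ with $\W(P,G)\le\theta$ such that, for each $k$, some measure $G_k\le G$ carried by $E_k^\theta$ satisfies
\[
\|\pi_{k\#}G_k-\pi_{k\#}(P|_{E_k})\|_{\rm TV}\le\theta .
\]
\end{definition}

A neighborhood does not depend on $m$. It contains every $G$ that is close enough to $P$ in both $\W$ and total variation. By Lemma~\ref{lem:charts} it also contains all nearby laws $G_\omega=g_{\omega\#}\gamma$ of a generator satisfying the first condition below, even when they are singular to $P$.
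\begin{itemize}
\item[(G1)] The parameter set $\Omega$ is a compact subset of a Euclidean space. The maps $g_\omega:\R^p\to\R^d$ are $\Lambda$-Lipschitz, $\omega\mapsto g_\omega$ is continuous into the Sobolev space $W^{1,1}_{\rm loc}$, and $g_{\omega_0}=g_0$.
\item[(G2)] The point $\omega_0$ is interior. For $\gamma$-almost every $z$, the map $\omega\mapsto g_\omega(z)$ has a derivative $\dot g(z)$ at $\omega_0$, and $|g_\omega(z)-g_0(z)|\le b(z)|\omega-\omega_0|$ on $\Omega$, where $b\in L^2(\gamma)$.
\end{itemize}
Feedforward networks with Lipschitz $C^1$ activations satisfy the regularity requirements in both conditions. So do ReLU networks whose preactivations at $\omega_0$ vanish only on null sets. The same latent draws, with empirical law $\widehat\gamma$, are used for all $\omega$. Thus $\widehat G_\omega=g_{\omega\#}\widehat\gamma$ and $\widehat P=\widehat G_{\omega_0}$.

Our main result replaces the error $Cr$ in \eqref{eq:base} by smaller ones.

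\begin{theorem}\label{thm:main}
Assume (A) and either (R1) or (R2). For every $\varepsilon>0$ there are a neighborhood $\mathcal N$ of $P$ and constants $c,\vartheta>0$ such that the following hold for all large $m$.
\begin{itemize}
\item[$i.$] $\Delta(G)\ge-\varepsilon r$ for all $G\in\mathcal N$.
\item[$ii.$] If $M/m\to\infty$, then for all $G\in\mathcal N$,
\[
c\,\big(\W(P,G)-\varepsilon r\big)\le\Delta(G)\le\W(P,G).
\]
\item[$iii.$] Under (G1) and (G2), simultaneously for all $\omega\in\Omega$, with $\delta=|\omega-\omega_0|$,
\begin{align}
\hW(G_\omega)-\hW(P)&\ge-\varepsilon\delta-U\min(1,\delta/r),\label{eq:low}\\
|\hW(G_\omega)-\hW(P)|&\le(\varepsilon+U/r)\,\delta\qquad\text{if }\delta\le\vartheta r.\label{eq:flat}
\end{align}
\end{itemize}
\end{theorem}

Parts (i) and (iii) allow every $M$, including $M=N\asymp n$. For $M=N$ the condition in (ii) reads $N/(a+n)\to\infty$. Note that $U/r\to0$ in mean.

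\begin{proof}
It suffices to prove each part with $\varepsilon$ replaced by an absolute multiple of $\varepsilon$.

(i) Let $\mu^\circ$ be the version of $\mu$ with atoms drawn from $P$ (Lemma~\ref{lem:rep}). Take $\mathcal S,\Pi,L,\mathcal N$ from Lemma~\ref{lem:shallow} with $\eta=\varepsilon$. The critics in $\mathcal S$ are functions of $\Pi$ and are bounded by $Lr$. For $G\in\mathcal N$, couple each draw from $G$ with a draw from $P$ so that their images under $\Pi$ differ with probability at most $\varepsilon/L$. Then
\[
\E\W(\mu^\circ,\widehat G)\ge\E\sup_{f\in\mathcal S}(\mu^\circ-\widehat G)(f)\ge\E\sup_{f\in\mathcal S}(\mu^\circ-\widehat P)(f)-2\varepsilon r\ge\E\W(\mu^\circ,\widehat P)-3\varepsilon r .
\]
Replacing $\mu^\circ$ by $\mu$ costs $O(m^{-1/2})$.

(ii) Jensen's inequality and Lemma~\ref{lem:chain} give
\[
\Delta(G)\ge\E[\W(\mu,G)-\W(\mu,P)]-CM^{-1/p},
\]
and $M^{-1/p}=o(r)$. Now take expectations in Lemma~\ref{lem:rigid}. The upper bound is in \eqref{eq:base}.

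(iii) \emph{Large distances.} By \eqref{eq:base} and Lemma~\ref{lem:rep}, $\hW(P)\le C_0r+U$. Since $\hW(G_\omega)\ge0$, inequality \eqref{eq:low} holds for $\delta\ge Ar$, where $A=\max(1,C_0/\varepsilon)$.

\emph{Linearization.} Choose a matrix-valued function $V$ with finitely many values such that $\gamma(\|\dot g-V\|)\le\varepsilon$. Put $K=1+\sup\|V\|$ and
\[
h(u)=\W\big(\mu,(g_0+Vu)_\#\widehat\gamma\big).
\]
The function $h$ is $K$-Lipschitz, and $h(0)=\hW(P)$. By dominated convergence there is $\delta_0>0$ such that $\sup_{0<\delta\le\delta_0}|g_\omega-g_0-\dot g\,(\omega-\omega_0)|/\delta$ has $\gamma$-mean at most $\varepsilon$. This function and $\|\dot g-V\|$ are square integrable, so their $\widehat\gamma$-means exceed their $\gamma$-means by at most $U$. Hence
\begin{equation}\label{eq:lin}
|\hW(G_\omega)-h(\omega-\omega_0)|\le(2\varepsilon+U)\delta\qquad(\delta\le\delta_0).
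\end{equation}

\emph{Approximate concavity.} Let $\kappa=\varepsilon/(24K)$, and call an atom of $\mu$ heavy if its weight exceeds $\kappa/m$. There are at most $m/\kappa$ heavy atoms, and the others have total mass at most $4\kappa+U$ by Lemma~\ref{lem:rep}. By Lemma~\ref{lem:charts}(b) and the independence of $\widehat\gamma$ and $\mu$, there is $\sigma>0$ such that
\[
\widehat\gamma\{z:\ g_0(z)\text{ is within }\sigma r\text{ of a heavy atom}\}\le\varepsilon/(6K)+U.
\]
Put $\vartheta=\min(1,\varepsilon\sigma/(12K^2))$.

Fix a unit vector $e$. For an atom $x$ and a latent point $z$, consider the convex function $t\mapsto|g_0(z)+tV(z)e-x|$ on $[-\vartheta r,\vartheta r]$. Its derivative oscillates by at most $2K$. If $|g_0(z)-x|>\sigma r$, it oscillates by at most $4\vartheta K^2/\sigma$, because $\big|v/|v|-v'/|v'|\big|\le2|v-v'|/|v|$. Under every coupling of $\widehat\gamma$ and $\mu$, the mean oscillation is therefore at most $\varepsilon+U$, where $U$ does not depend on $e$ or on the coupling.

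Take $t_1<t<t_2$ in this interval, and use a coupling that is optimal at $t$ as a competitor at $t_1$ and $t_2$. This gives
\begin{equation}\label{eq:semi}
\frac{t_2-t}{t_2-t_1}h(t_1e)+\frac{t-t_1}{t_2-t_1}h(t_2e)-h(te)\le(\varepsilon+U)\min(t-t_1,t_2-t).
\end{equation}

\emph{Distances of order $r$.} By Lemma~\ref{lem:charts}(c), the laws $(g_0+Vu)_\#\gamma$ with $|u|\le Ar$ eventually lie in any given neighborhood. Part (i), with tolerance $\varepsilon\vartheta$, gives $\E h(u)-\E h(0)\ge-\varepsilon\vartheta r$ for these $u$. The ball $|u|\le Ar$ has a net of mesh $\varepsilon\vartheta r/K$ whose size does not depend on $m$. Applying Lemma~\ref{lem:rep}(c) at each point of the net, we obtain
\begin{equation}\label{eq:mid}
h(u)-h(0)\ge-2\varepsilon\vartheta r-U\qquad(|u|\le Ar).
\end{equation}
Together with \eqref{eq:lin}, this proves \eqref{eq:low} for $\vartheta r\le\delta\le Ar$.

\emph{Small distances.} Let $0<t\le\vartheta r$. Inequality \eqref{eq:semi} at the points $0,t,\vartheta r$ and inequality \eqref{eq:mid} give
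\[
h(te)-h(0)\ge\frac{t}{\vartheta r}\big(h(\vartheta re)-h(0)\big)-(\varepsilon+U)t\ge-(3\varepsilon+U/r)t .
\]
This bound for $-e$, and \eqref{eq:semi} at the points $-t,0,t$, give $h(te)-h(0)\le(5\varepsilon+U/r)t$. With \eqref{eq:lin} we obtain \eqref{eq:flat} and the remaining case of \eqref{eq:low}.
\end{proof}

The criterion that the statistic tends to zero exactly when $G=P$ now has a counterpart at the scale of the bias.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}(ii), let $G_m$ have bounded second moments and eventually lie in every neighborhood of $P$. Then $\hW(G_m)/\hW(P)\to1$ in probability if and only if $\W(P,G_m)=o(m^{-1/p})$.
\end{corollary}

\begin{proof}
By \eqref{eq:base} and Lemma~\ref{lem:rep}(c), the ratio tends to one exactly when $\Delta(G_m)=o(r)$. By Theorem~\ref{thm:main}(ii), this is equivalent to $\W(P,G_m)=o(r)$.
\end{proof}

\section{Accuracy of the Generator Trained within BNPL}\label{sec:gen}

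Let the feature map $\varphi$ be bounded and Fr\'echet differentiable with bounded derivative. This holds for the sums of Gaussian kernels used by Fazeli-Asl and Zhang (2023). For fixed $\lambda\ge0$, let $\widehat\omega$ be a measurable minimizer over $\Omega$ of
\[
\mathcal L(\omega)=\W(F_N^{\rm pos},\widehat G_\omega)+\lambda\,\MMD(F_N^{\rm pos},\widehat G_\omega).
\]
The WMMD loss has $\lambda=1$, and their accuracy theorem states that $\E\,\WMMD(F,G_{\widehat\omega})\to0$. Under (G2), let $D=\E[\varphi'(g_0(Z))\dot g(Z)]$, which is the derivative of $\omega\mapsto G_\omega(\varphi)$ at $\omega_0$. Theorem~\ref{thm:main} shows that the generator converges faster than the statistic on which it is trained.

\begin{theorem}\label{thm:gen}
Assume (A), (R1) and (G1).
\begin{itemize}
\item[$i.$] If $M/m\to\infty$, then $\E\,\WMMD(F,G_{\widehat\omega})=o(m^{-1/p})$ for every $\lambda\ge0$.
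\item[$ii.$] Let $\lambda>0$ and $N\le M\le\infty$. Assume (G2), that $G_\omega\ne F$ for $\omega\neq\omega_0$, and that $D$ is injective. Then
\[
\E\,\WMMD(F,G_{\widehat\omega})=O(m^{-1/2}).
\]
Moreover, with $\psi=(D^*D)^{-1}D^*\varphi$,
\begin{equation}\label{eq:exp}
\widehat\omega-\omega_0=(F_N^{\rm pos}-\widehat G_{\omega_0})(\psi)+o_p(m^{-1/2}).
\end{equation}
If $a/s=o(m^{-1/2})$, then $(2/n+1/N+1/M)^{-1/2}(\widehat\omega-\omega_0)$ converges in law to a centered Gaussian with covariance $\Sigma={\rm Cov}_F(\psi)$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\Xi=(\mu-\widehat G_{\omega_0})(\varphi)$. Since $\varphi$ is bounded and Lipschitz, Lemma~\ref{lem:rep}(a) gives $\|\Xi\|\le U$, and $\MMD\le C\,\W$. By Lemma~\ref{lem:chain} and the Efron--Stein inequality,
\[
\sup_\omega\W(\widehat G_\omega,G_\omega)\le\Lambda\W(\widehat\gamma,\gamma)\le CM^{-1/p}+U .
\]
Thus $\mathcal L(\widehat\omega)\le\mathcal L(\omega_0)$ implies
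\begin{equation}\label{eq:excess}
\W(\mu,G_{\widehat\omega})-\W(\mu,F)\le CM^{-1/p}+U.
\end{equation}
Since $\W(\mu,F)\le Cr+U$, we get $\W(F,G_{\widehat\omega})\le Cr+U$. Markov's inequality then gives
\begin{equation}\label{eq:loc}
\Pr\{\W(F,G_{\widehat\omega})>\delta_1\}=O(m^{-1/2})\qquad\text{for every fixed }\delta_1>0.
\end{equation}
As $\W(F,G_\omega)$ and $|\omega-\omega_0|$ are bounded on $\Omega$, this event contributes $O(m^{-1/2})$ to the expectations below.

(i) Given $\varepsilon$, take the neighborhood in Lemma~\ref{lem:rigid}. By Lemma~\ref{lem:charts}(c), it contains $G_{\widehat\omega}$ outside the event in \eqref{eq:loc} if $\delta_1$ is small. Lemma~\ref{lem:rigid} holds simultaneously over the neighborhood, so it applies to this random law. With \eqref{eq:excess} it gives $\E\W(F,G_{\widehat\omega})\le\varepsilon r+o(r)$.

(ii) The argument for \eqref{eq:lin}, applied to $\varphi\circ g_\omega$, shows that for each $\varepsilon$ there is $\delta_0\in(0,1)$ with
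\begin{equation}\label{eq:mmd}
\big|\MMD(\mu,\widehat G_\omega)-\|\Xi-D(\omega-\omega_0)\|\big|\le(\varepsilon+U)\delta\qquad(\delta\le\delta_0).
\end{equation}
Let $\widehat\delta=|\widehat\omega-\omega_0|$. Identifiability, compactness and \eqref{eq:loc} give $\Pr\{\widehat\delta>\delta_0\}=O(m^{-1/2})$. Let $c_0>0$ be the least singular value of $D$. When $\widehat\delta\le\delta_0$, inequalities \eqref{eq:low} and \eqref{eq:mmd} yield
\[
0\ge\mathcal L(\widehat\omega)-\mathcal L(\omega_0)\ge\big(\lambda c_0-(1+\lambda)\varepsilon\big)\widehat\delta-2\lambda\|\Xi\|-U .
\]
For small $\varepsilon$ we conclude that $\E\widehat\delta=O(m^{-1/2})$. The rate follows because $\WMMD(F,G_\omega)\le C\delta$ by (G2).

By \eqref{eq:flat} and \eqref{eq:mmd}, uniformly for $u$ in bounded sets,
\[
\sqrt m\,\big(\mathcal L(\omega_0+u/\sqrt m)-\hW(F)\big)=\|\sqrt m\,\Xi-Du\|+o_p(1).
\]
Both $\widehat u=\sqrt m(\widehat\omega-\omega_0)$ and $u^*=\sqrt m(D^*D)^{-1}D^*\Xi$ are bounded in probability. Hence $\|\sqrt m\,\Xi-D\widehat u\|\le\|\sqrt m\,\Xi-Du^*\|+o_p(1)$. Pythagoras' theorem gives $\|D(\widehat u-u^*)\|^2=o_p(1)$, which is \eqref{eq:exp}.

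Finally, with $\bar\mu=N^{-1}\sum_i\delta_{X_i^{\rm pos}}$, the leading term in \eqref{eq:exp} equals
\[
(H^*-F)(\psi)+(\bar\mu-H^*)(\psi)+(\mu-\bar\mu)(\psi)+(F-\widehat G_{\omega_0})(\psi).
\]
Conditionally on the variables in the preceding terms, each term is asymptotically Gaussian. The covariances are $\Sigma/n$, $\Sigma/N$, $\Sigma/n$ and $\Sigma/M$, respectively. For all but the third term this is the central limit theorem for bounded variables. The third equals $\sum_i\Gamma_i(\psi(X_i^{\rm pos})-\bar\mu(\psi))/\sum_i\Gamma_i$, with independent $\Gamma_i\sim{\rm Gamma}(s/N,1)$. The denominator is $n(1+o_p(1))$. The numerator divided by $\sqrt s$ has conditional mean zero, conditional covariance tending to $\Sigma$, and conditional cumulants of order $k\ge3$ of size $O(s^{1-k/2})$. Multiplying conditional characteristic functions completes the proof.
\end{proof}

Expansion \eqref{eq:exp} does not involve $\lambda$, so the Wasserstein term has no first-order effect on $\widehat\omega$. The Gaussian limit shows that the rate $m^{-1/2}$ is exact whenever $\Sigma\ne0$.

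\section{Conclusion}\label{sec:concl}

The DP Wasserstein statistic has a bias of order $m^{-1/p}$, but this bias does not limit the accuracy of a well-specified generator. We have described the statistic below that order and deduced a parametric rate for the WMMD loss. The results concern exact critics and exact minimizers, and do not address the dynamics of adversarial training.

Three questions remain open. We do not know whether Theorem~\ref{thm:main}(ii) holds when $M\asymp m$. For the pure Wasserstein loss we obtain $o(m^{-1/p})$, but no better exponent. The case $p=2$ and misspecified generators are not covered.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item D. Alexandrova, V. Bogachev and A. Pilipenko (1999). On the convergence of induced measures in variation. \emph{Sb. Math.} 190.
\item L. Ambrosio, N. Gigli and G. Savar\'e (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser.
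\item V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan (2026). Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.
\item M. Bansil and J. Kitagawa (2022). Quantitative stability in the geometry of semi-discrete optimal transport. \emph{Int. Math. Res. Not.}
\item F. Barthe and C. Bordenave (2013). Combinatorial optimization over two random point sets. \emph{S\'eminaire de Probabilit\'es XLV}.
\item F. Bassetti, A. Bodini and E. Regazzini (2006). On minimum Kantorovich distance estimators. \emph{Statist. Probab. Lett.} 76.
\item M. Bellemare et al. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.
\item E. Bernton, P. Jacob, M. Gerber and C. Robert (2019). On parameter estimation with the Wasserstein distance. \emph{Inf. Inference} 8.
\item F.-X. Briol, A. Barp, A. Duncan and M. Girolami (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
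\item F. Camerlenghi, E. Dolera, S. Favaro and E. Mainini (2022). Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225.
\item M. Catalano and H. Lavenant (2024). Hierarchical integral probability metrics. arXiv:2402.00423.
\item S. Coste and M. Goldman (2026). The Wasserstein cost of importance sampling. arXiv:2605.30055.
\item G. Dal Maso and L. Modica (1986). Nonlinear stochastic homogenization and ergodic theory. \emph{J. Reine Angew. Math.} 368.
\item C. Dellaporta, J. Knoblauch, T. Damoulas and F.-X. Briol (2022). Robust Bayesian inference for simulator-based models via the MMD posterior bootstrap. \emph{AISTATS}.
\item V. Dobri\'c and J. Yukich (1995). Asymptotics for transportation cost in high dimensions. \emph{J. Theoret. Probab.} 8.
\item J. Dorronsoro (1985). A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95.
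\item F. Fazeli-Asl and M. M. Zhang (2023). A Bayesian non-parametric approach to generative models. arXiv:2308.14048.
\item H. Federer (1969). \emph{Geometric Measure Theory}. Springer.
\item N. Fournier and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162.
\item Z. Goldfeld, K. Greenewald and K. Kato (2020). Asymptotic guarantees for generative modeling based on the smooth Wasserstein distance. \emph{NeurIPS}.
\item M. Huesmann and A. Wachtel (2026). Asymptotic transportation cost of the optimal matching subject to different boundary conditions. arXiv:2611.17066.
\item H. Ishwaran and M. Zarepour (2002). Exact and approximate sum representations for the Dirichlet process. \emph{Canad. J. Statist.} 30.
\item J. Niles-Weed and P. Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli} 28.
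\item T. Papp and C. Sherlock (2022). Centered plug-in estimation of Wasserstein distances. arXiv:2203.11627.
\item R. Passeggeri, R. Shenoy and P. Ye (2026). Wasserstein random variables: Statistical analysis for optimal transport. arXiv:2605.21365.
\end{list}}

\appendix
\section*{Appendix}
\section{Weighted Empirical Measures and Charts}\label{app:A}

We first separate the weights of the posterior draw from its locations.

\begin{lemma}\label{lem:rep}
One can write $\mu=\sum_{j\le n+N}w_j\delta_{X_j}$ and construct $\mu^\circ=\sum_jw_j\delta_{X_j^\circ}$, with $X_j^\circ$ i.i.d.\ from $P$ and independent of the weights, so that:
\begin{itemize}
\item[(a)] $\E\sum_jw_j^2\le3/m$ and $\W(\mu,\mu^\circ)\le U$.
\item[(b)] For fixed $\kappa>0$, $\sum_jw_j1\{w_j\le\kappa/m\}\le4\kappa+U$.
\item[(c)] $\E|\hW(G)-\E\hW(G)|\le Cm^{-1/2}$, uniformly over $G$ with bounded second moment.
\end{itemize}
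\end{lemma}

\begin{proof}
(a) Draw $X_{n+1},\dots,X_{n+N}$ independently from $H$. Let the independent labels $I_i$ equal each of $1,\dots,n$ with probability $1/s$, and equal $n+i$ otherwise. Put $X_i^{\rm pos}=X_{I_i}$ and $w_j=\sum_{i:I_i=j}J_i$. Two labels coincide with probability at most $1/s$, and $\E\sum_iJ_i^2\le1/s+1/N$. This gives the first bound. Replace the locations whose law is not $P$ by optimally coupled draws from $P$. The expected cost is $\W(F,H)$ times $a/s$ under (R1), and times $n/s$ under (R2).

(b) If $N\le s$, there are at most $m$ atoms and the sum is at most $\kappa$. Otherwise $m=s$. Write $J_i=\Gamma_i/S$, with independent $\Gamma_i\sim{\rm Gamma}(s/N,1)$ and $S=\sum_i\Gamma_i$. Except with probability $C/s$ we have $s/2\le S\le2s$, and then the sum is at most $(2/s)\sum_i\Gamma_i1\{\Gamma_i\le2\kappa\}$. This variable has mean $2\Pr\{{\rm Gamma}(1+s/N,1)\le2\kappa\}\le4\kappa$ and variance $O(1/s)$.

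(c) By (a) we may use $\mu^\circ$. Normalize the critics by $f(0)=0$, and replace $J_i$ by $\Gamma_i/s$. Since $S$ is independent of $(J_i)$, the supremum changes by $O(s^{-1/2})$ in mean. Apply the Efron--Stein inequality to the pairs $(\Gamma_i,I_i)$, the locations $X_j^\circ$ and the generated points. Their contributions to the variance are at most $C(1/s+1/N)$, $C\E\sum_jw_j^2$ and $C/M$.
\end{proof}

Let $\nu$ be a measure of mass at most one. A \emph{noise with intensity $\nu$} is a finite sum
\[
\zeta=\sum_jb_j(\delta_{Z_j}-\nu),\qquad\sum_j|b_j|\le2,\qquad\E\sum_jb_j^2\le4/m .
\]
The $Z_j$ are i.i.d.\ from $\nu$ and independent of $(b_j)$, with $\delta_{Z_j}=0$ on an event carrying the missing probability. Both $\mu^\circ-P$ and $\mu^\circ-\widehat P$ are noises, and so are restrictions and images of noises.

Write $\E_b$ for expectation given $(b_j)$, and $\chi=1+(m\sum_jb_j^2)^{1/2}$, so that $\E\chi\le3$. For $t\le1$ put
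\[
\|\zeta\|=\sup\{\zeta(f):f\in\Lip,\ |f(0)|\le1\},\qquad\|\zeta\|_t=\sup\{\zeta(f):f\in\Lip,\ |f|\le t\}\le\|\zeta\|.
\]
The usual dyadic bound holds for noises.

\begin{lemma}\label{lem:chain}
Let $\zeta$ be a noise on $\R^p$ with intensity $\nu$, and let $Q$ be a cube with side $\ell$ and center $x_Q$. Then
\[
\E_b\sup_{f\in\Lip,\ |f(x_Q)|\le\ell}\zeta(1_Qf)\le C\chi\ell\,\nu(Q)^{1-1/p}r,\qquad
\E\|\zeta\|\le Cr\Big(\int(1+|z|^2)\,d\nu\Big)^{1-1/p},
\]
where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
We have $\E_b|\zeta(B)|\le\chi(\nu(B)/m)^{1/2}$ for every Borel set $B$, and $\E_b|\zeta|(Q)\le4\nu(Q)$. Telescoping $f$ along the centers of the dyadic subcubes down to depth $J$ bounds the first expectation by
\begin{equation}\label{eq:chain}
C\ell\Big(\chi\sum_{j=0}^J2^{j(p/2-1)}(\nu(Q)/m)^{1/2}+2^{-J}\nu(Q)\Big).
\end{equation}
Take $2^{Jp}\asymp m\nu(Q)$ if $m\nu(Q)\ge1$, and otherwise use the trivial bound $C\ell\nu(Q)$. For the second inequality, sum the first over the restrictions of $\nu$ to the unit ball and to dyadic shells. The series converges because $2(1-1/p)>1$.
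\end{proof}

A noise $\xi$ with intensity $P$ has the law of the image under $g_0$ of a noise with intensity $\gamma$. Hence $\E\|\xi\|\le Cr$. For the same reason, $\E\|\xi|_B\|/r\to0$ as $P(B)\to0$, uniformly in $m$. The next lemma collects the geometric facts we need.

\begin{lemma}\label{lem:charts}
\begin{itemize}
\item[(a)] For $\eta\in(0,1)$, there are finitely many disjoint charts of total $P$-mass at least $1-\eta$ such that $|x-y|\le(1+\eta)|\pi_kx-\pi_ky|$ on $E_k$.
\item[(b)] For $K,\eta>0$ there is $\sigma>0$ such that any $Km$ balls of radius $\sigma r$ together have $P$-mass at most $\eta$.
\item[(c)] Let $\mathcal N$ be a neighborhood of $P$. If $V$ takes finitely many values, then $(g_0+Vu)_\#\gamma\in\mathcal N$ for small $|u|$. Under (G1), $G_\omega\in\mathcal N$ whenever $\W(P,G_\omega)$ is small enough.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Up to a set of zero $p$-dimensional Hausdorff measure, $g_0(\R^p)$ is covered by countably many $C^1$ submanifolds of dimension $p$ (Federer, 1969, 3.2.29). Each is locally a graph of small slope. Make these pieces disjoint, restrict them to sets where $\rho$ is bounded, and use inner regularity.

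(b) For any chart, $\pi_\#(P|_{E\cap\{\rho\le A\}})$ has a density bounded by $2^pA$. Use (a) with $\eta/2$. The balls meet these charts in total mass at most $CKm(\sigma r)^p=CK\sigma^p$.

(c) In both cases we treat one chart $(E,\pi)$ at a time. For the first claim, push forward $\gamma|_{g_0^{-1}(E)}$. After projection, the result is a finite sum of translates of integrable densities, and translation is continuous in $L^1$.

For the second claim, compactness reduces us to a sequence $\omega_j\to\omega_*$ with $G_{\omega_*}=P$. Then $g_{\omega_j}\to g_{\omega_*}$ locally uniformly and in $W^{1,p}_{\rm loc}$. We use the following theorem of Alexandrova et al.\ (1999). If uniformly Lipschitz maps $T_j:\R^p\to\R^p$ converge to $T$ in $W^{1,p}_{\rm loc}$, and $\tau$ is a finite absolutely continuous measure carried by $\{\det\nabla T\ne0\}$, then $T_{j\#}\tau\to T_\#\tau$ in total variation.

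Take $T_j=\pi g_{\omega_j}$, and let $\tau$ be the restriction of $\gamma$ to the intersection of $g_{\omega_*}^{-1}(E)$ with a large ball. The measure $T_\#\tau\le\pi_\#(P|_E)$ is absolutely continuous, while the critical values of $T$ form a null set. So the theorem applies, and $g_{\omega_j\#}\tau$ is the required submeasure.
\end{proof}

\begin{proof}[Proof of \eqref{eq:base}]
Lemmas~\ref{lem:rep} and \ref{lem:chain} give $\E\hW(P)\le Cr$ and $\E\W(\mu,P)\le Cr$. By Jensen's inequality, $\E\hW(G)\ge\E\W(\mu,G)\ge\W(P,G)-Cr$. Coupling the generated points optimally gives $\Delta(G)\le\W(P,G)$. Finally, use Lemma~\ref{lem:rep}(b) with $\kappa=1/32$ and Lemma~\ref{lem:charts}(b) with $K=32$ and $\eta=1/8$. They give $\W(\mu,P)\ge\sigma r(3/4-U)$.
\end{proof}

\section{Further Properties of Nearly Optimal Critics and Couplings}

\subsection{Critics of Small Amplitude}

An optimal critic could vary by a constant amount across the sample space. We show that an amplitude of order $r$ is almost enough.

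\begin{lemma}\label{lem:flat}
Let $\nu$ be a measure on $\R^p$ of mass at most one, with bounded density and compact support. For every $\eta>0$ there is $L$ such that, for large $m$, every noise with intensity $\nu$ satisfies
\[
\E\|\zeta\|\le\E\|\zeta\|_{Lr}+\eta r.
\]
\end{lemma}

\begin{proof}
Let $\nu'$ be the average of $\nu$ over the cubes of a fine dyadic grid, and couple the locations maximally. The two noises differ by two noises with intensities $(\nu-\nu')_\pm$, which are controlled by Lemma~\ref{lem:chain}. We may thus assume that $\nu$ has a constant density on each of finitely many dyadic cubes, and vanishes outside their union $\mathcal K$. Fix $\epsilon\in(0,1/4)$. Below, $C$ may depend on $\nu$ but not on $\epsilon$.

\emph{Choice of scale.} For $f\in\Lip$, let $\nabla_\ell f$ be the average of $\nabla f$ over the dyadic cubes of side $\ell$. There is an integer $k=k(\epsilon)$ with the following property. If the mean of $|\nabla_{2^{-k}\ell}f-\nabla_\ell f|^2$ over a dyadic cube $Q$ of side $\ell$ is at most $1/k$, then
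\[
|f(x)-f(x_Q)-\nabla_\ell f\cdot(x-x_Q)|\le\epsilon^2\ell/2\quad\text{on }Q.
\]
Indeed, rescale counterexamples for $k\to\infty$ to the unit cube and pass to a uniform limit. The gradient of the limit has the same average on all dyadic subcubes. The limit is therefore affine, which is a contradiction.

Let $\mathcal Q$ be a finite $\epsilon^2/\sqrt p$-net of the unit ball. Call $Q$ \emph{good} if, for some $q\in\mathcal Q$,
\[
|f(x)-f(x_Q)-q\cdot(x-x_Q)|\le\epsilon^2\ell\quad\text{on }Q.
\]
Take a large constant $L_0$ and a dyadic $\ell_0\in[L_0r,2L_0r)$. Put $\ell_j=2^{jk}\ell_0$ for $j\le T=\lceil k/\epsilon\rceil$, and $L=2^{Tk+1}L_0$. The increments $\nabla_{\ell_{j-1}}f-\nabla_{\ell_j}f$ are orthogonal in $L^2(\mathcal K)$, so one of them has mean square at most $1/T$. By Markov's inequality, every $f$ has a scale $\ell\in\{\ell_1,\dots,\ell_T\}$ at which all but a fraction $\epsilon$ of the cubes in $\mathcal K$ are good.

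\emph{One cube.} Let $Q'\subset Q$ consist of the points at distance at least $\epsilon\ell$ from $\partial Q$. For $|q|\le1$ define
\[
S_Q(q)=\sup\{\zeta(g):g=0\text{ off }Q,\ \ x\mapsto q\cdot x+g(x)\text{ is in }\Lip\}.
\]
Let $B_Q$ and $B'_Q$ be the suprema of $\zeta(1_Qf)$ and $\zeta(1_{Q\setminus Q'}f)$ over $f\in\Lip$ with $f(x_Q)=0$. All three quantities are nonnegative.

The function $S_Q$ is concave. Reflection through $x_Q$ preserves the conditional law of $\zeta|_Q$, so $\E_bS_Q$ is even. Together with Lemma~\ref{lem:chain}, this gives
\begin{equation}\label{eq:means}
\E_bS_Q(q)\le\E_bS_Q(0),\qquad\E_bB_Q\le C\chi\ell^pr,\qquad\E_bB_Q'\le C\chi\epsilon^{1-1/p}\ell^pr .
\end{equation}
Critics for $S_Q(0)$ on different cubes of the same scale add up to a function in $\Lip$ bounded by $Lr$. Hence $\sum_QS_Q(0)\le\|\zeta\|_{Lr}$.

Suppose $Q$ is good with slope $q$, and write $\bar f=f-f(x_Q)$ and $A(x)=q\cdot(x-x_Q)$. For $x\in Q'$ and $y\notin Q$,
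\[
(1-\epsilon)|\bar f(x)-A(y)|\le(1-\epsilon)(\epsilon^2\ell+|x-y|)\le|x-y|.
\]
Thus some $\tilde f\in\Lip$ equals $(1-\epsilon)\bar f$ on $Q'$ and $(1-\epsilon)A$ off $Q$. The function $\tilde f-(1-\epsilon)A$ is admissible for $S_Q((1-\epsilon)q)$. The function $(1-\epsilon)\bar f-\tilde f$ is $2$-Lipschitz and vanishes on $Q'$. Therefore
\begin{equation}\label{eq:good}
(1-\epsilon)\zeta(1_Q\bar f)\le S_Q((1-\epsilon)q)+2B_Q'+|\zeta(1_QA)|.
\end{equation}
On the other cubes we use $\zeta(1_Q\bar f)\le B_Q$.

\emph{Summation.} Resampling $Z_j$ changes each of $S_Q((1-\epsilon)q)$, $B_Q$, $B'_Q$ and $\zeta(1_QA)$ by at most $C\ell|b_j|$, and only if one of the two copies lies in $Q$. By the Efron--Stein inequality, their conditional standard deviations are at most
\[
C\chi(\ell^{p+2}/m)^{1/2}\le C\chi L_0^{1-p/2}\ell^pr.
\]
Sum their absolute deviations from the conditional means over all cubes, all $q\in\mathcal Q$ and all $T$ scales. The resulting variable does not depend on $f$ and has mean at most $C_\epsilon L_0^{1-p/2}r$. The same bound holds for the sum over scales of $\sup_f\sum_Qf(x_Q)\zeta(Q)$, where $f\in\Lip$ and $|f(0)|\le1$. This follows from \eqref{eq:chain} stopped at side $\ell$, where there is no remainder term.

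For each such $f$, write $\zeta(f)=\sum_Qf(x_Q)\zeta(Q)+\sum_Q\zeta(1_Q\bar f)$ at its own scale. Apply \eqref{eq:good}, replace the cube quantities by their conditional means at the cost just estimated, and use \eqref{eq:means}. Taking the supremum over $f$ and then expectations, we find
\[
(1-\epsilon)\E\|\zeta\|\le\E\|\zeta\|_{Lr}+C\epsilon^{1-1/p}r+C_\epsilon L_0^{1-p/2}r .
\]
Since $\E\|\zeta\|\le Cr$ and $p>2$, it remains to choose $\epsilon$ small and then $L_0$ large.
\end{proof}

We transfer this result to $P$. Let $(E_k,\pi_k)$, $k\le K$, be disjoint charts with union $E$, and let $\sigma$ be less than a quarter of the distance between any two. Let $\mathcal S$ consist of the $f\in\Lip$ such that
\[
|f|\le Lr,\qquad f=0\text{ off }E^{2\sigma},\qquad f=f_k\circ\pi_k\text{ on }E_k^\sigma\text{ for some }f_k\in\Lip .
\]
Put $\Pi(x)=(k,\pi_kx)$ on $E_k^\sigma$, let $\Pi$ take a single value $*$ off $E^{2\sigma}$, and put $\Pi(x)=x$ elsewhere. Every $f\in\mathcal S$ is a function of $\Pi$.

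\begin{lemma}\label{lem:shallow}
For every $\eta>0$ one can choose the charts, $\sigma$, $L\ge1$ and a neighborhood $\mathcal N$ such that $P(E)\ge1-\eta$ and
\[
\|\Pi_\#G-\Pi_\#P\|_{\rm TV}\le\eta/L\quad(G\in\mathcal N),\qquad\E\|\xi\|\le\E\sup_{f\in\mathcal S}\xi(f)+\eta r .
\]
The last inequality holds for large $m$ and all noises $\xi$ with intensity $P$.
\end{lemma}

\begin{proof}
For small $\eta'$, take charts of distortion at most $1+\eta'$ with $P(E^c)\le\eta'$ and $\E\|\xi|_{E^c}\|\le\eta'r$. Put $\zeta_k=\pi_{k\#}(\xi|_{E_k})$. On $E_k$, a critic with $|f(0)|\le1$ equals $(1+\eta')f_k\circ\pi_k$ plus a bounded constant, where $f_k\in\Lip$ and $f_k(0)=0$. Lemma~\ref{lem:flat}, with tolerance $\eta'/K$, therefore gives $L\ge1$ such that
\[
\E\|\xi\|\le(1+\eta')\Big(\sum_k\E\|\zeta_k\|_{Lr}+\eta'r\Big)+\eta'r+O(m^{-1/2}).
\]
Let $f_k\in\Lip$ be bounded by $Lr$. Once $2Lr\le\sigma$, the function equal to $f_k\circ\pi_k$ on each $E_k^\sigma$ and to zero off $E^{2\sigma}$ is $1$-Lipschitz, and extends to a member of $\mathcal S$. Thus
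\[
\sum_k\|\zeta_k\|_{Lr}\le\sup_{f\in\mathcal S}\xi(f)+\|\xi|_{E^c}\| .
\]
Since $\E\sup_{\mathcal S}\xi(f)\le\E\|\xi\|\le Cr$, the last claim follows for small $\eta'$.

The number $L$ does not depend on $\sigma$. Let $G$ lie in the neighborhood defined by these charts and some $\theta\le\sigma$. Then $G(E^{2\sigma})\le P(E^{3\sigma})+\theta/\sigma$. Hence the nonnegative measure $G-\sum_kG_k$ gives $E^{2\sigma}$ mass at most $P(E^{3\sigma}\setminus E)+\theta/\sigma+K\theta$. The discrepancy at $*$ is at most the total discrepancy elsewhere, so
\[
\|\Pi_\#G-\Pi_\#P\|_{\rm TV}\le4\big(P(E^{3\sigma}\setminus E)+\theta/\sigma+K\theta\big).
\]
As $E$ is compact, this is at most $\eta/L$ when $\sigma$ and then $\theta$ are small.
\end{proof}

\subsection{Stability of Nearly Optimal Couplings}

The last lemma is a pathwise form of Theorem~\ref{thm:main}(ii). Its proof shows that a nearly optimal critic determines where most of the mass must go.

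\begin{lemma}\label{lem:rigid}
For every $\varepsilon>0$ there are a neighborhood $\mathcal N$, a constant $C_\varepsilon$ and random variables $R_m\ge0$ such that, for large $m$, $\E R_m\le\varepsilon r$ and
\[
\W(P,G)\le C_\varepsilon\big(\W(\mu,G)-\W(\mu,P)\big)+R_m\qquad\text{simultaneously for all }G\in\mathcal N.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rep}(a) we may replace $\mu$ by $\mu^\circ$. Put $\Theta=\W(\mu^\circ,G)-\W(\mu^\circ,P)$. With $\mu^\circ$ held fixed, let $(y,x)$ be an optimal coupling of $(G,\mu^\circ)$, and $(y',x')$ one of $(P,\mu^\circ)$. We write $\mathbf P$ and $\mathbf E$ for integration over these pairs.

Apply Lemma~\ref{lem:shallow} with tolerance $\eta$, and let $f$ maximize $(\mu^\circ-P)(f)$ over $\mathcal S$. The deficit $B_\eta=\W(\mu^\circ,P)-(\mu^\circ-P)(f)$ is nonnegative and has mean at most $\eta r$. Define the slack
\[
{\rm sl}(y,x)=|x-y|-f(x)+f(y)\ge0 .
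\]
For $G$ in the corresponding neighborhood we have $|(G-P)(f)|\le\eta r$, and so
\begin{equation}\label{eq:slack}
\mathbf E[{\rm sl}(y,x)+{\rm sl}(y',x')]\le T_\eta:=\Theta+2B_\eta+\eta r .
\end{equation}

\emph{Long pairs.} First use \eqref{eq:slack} with $\eta=\varepsilon$. Call the amplitude constant $L_1$, and put $\ell=4L_1r$. A pair longer than $\ell$ has slack at least half its length. Such pairs therefore contribute at most $2T_\varepsilon$ to the two transport costs together, and have total probability at most $2T_\varepsilon/\ell$.

\emph{Regular pairs.} Let $\kappa,A,t,\eta>0$ be constants to be chosen. Apply \eqref{eq:slack} a second time with this $\eta$. From now on $f$, the slack, the charts and $\Pi$ refer to the second application, and $\mathcal N$ is a neighborhood contained in both of those obtained.

Call an atom \emph{usable} if its weight exceeds $\kappa/m$ and it lies in $E\cap\{\rho\le A\}$. By Lemma~\ref{lem:rep}(b), the total mass $\beta$ of the other atoms satisfies
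\[
\E\beta\le4\kappa+P(\rho>A)+\eta+o(1).
\]
Call $(y,x)$ \emph{regular} if $x$ is usable, $|x-y|\le\ell$ and ${\rm sl}(y,x)\le tr$. If such an $x$ lies in $E_k$, then $y\in E_k^\sigma$ for large $m$. With $u=\pi_ky$, the slack is then the sum of two nonnegative terms, which gives
\begin{equation}\label{eq:proj}
0\le|\pi_kx-u|-f_k(\pi_kx)+f_k(u)\le tr
\end{equation}
and $|x-y|-|\pi_k(x-y)|\le tr$. By the latter, the component of $x-y$ orthogonal to the range of $\pi_k$ has length at most $(2\ell tr)^{1/2}$.

\emph{Near ties.} Let $\mathcal A$ be the set of $(k,u)$ for which two different usable atoms $x\in E_k$ satisfy \eqref{eq:proj} and $|\pi_kx-u|\le\ell$. For $v\in\R^p$ put
\[
\varpi_t(v)=\sup_{c\in\R}{\rm Leb}\Big\{u:\ |u|\le4L_1,\ |u-v|\le4L_1,\ \big||u|-|u-v|-c\big|\le t\Big\}.
\]
For $v\ne0$, every level set of $u\mapsto|u|-|u-v|$ is null. The image of Lebesgue measure on the ball under this map is thus atomless, and $\varpi_t(v)\to0$ as $t\to0$. By dominated convergence, $\int\varpi_t\to0$.

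Whatever the critic, two atoms $x_1,x_2\in E_k$ contribute to $\mathcal A$ a set of volume at most $r^p\varpi_t(\pi_k(x_2-x_1)/r)$. There are at most $(m/\kappa)^2$ pairs of atoms with weights above $\kappa/m$, and their locations are independent of the weights. Also, $\pi_{k\#}(P|_{E_k\cap\{\rho\le A\}})$ has density at most $2^pA$. Use this density bound for $u$ and for $\pi_kx_2$, and sum over $k$ using $\sum_kP(E_k)\le1$ for $x_1$. Since $mr^p=1$, we obtain
\[
\E\,\Pi_\#P(\mathcal A)\le\eta+P(\rho>A)+(2^pA/\kappa)^2\int\varpi_t .
\]
The last term does not depend on the charts.

\emph{Comparison of the couplings.} Glue the two pairs so that $\mathbf P\{\Pi(y)\ne\Pi(y')\}\le\eta$. Let $\mathcal G$ be the event that both pairs are regular and $\Pi(y)=\Pi(y')\notin\mathcal A$. On $\mathcal G$ we have $x=x'$, and hence $|y-y'|\le2(2\ell tr)^{1/2}$. Moreover,
\[
\mathbf P(\mathcal G^c)\le2T_\varepsilon/\ell+T_\eta/(tr)+2\beta+\eta+\Pi_\#P(\mathcal A).
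\]
Since $x$ and $x'$ have the same law, every $\phi\in\Lip$ satisfies
\[
(G-P)(\phi)=\mathbf E[\phi(y)-\phi(x)-\phi(y')+\phi(x')]\le2(2\ell tr)^{1/2}+2\ell\,\mathbf P(\mathcal G^c)+2T_\varepsilon .
\]
Consequently,
\[
\W(P,G)\le6T_\varepsilon+\frac{8L_1}{t}T_\eta+6(L_1t)^{1/2}r+8L_1r\big(2\beta+\eta+\Pi_\#P(\mathcal A)\big).
\]
The right side equals $(6+8L_1/t)\Theta+R_m$, where $R_m\ge0$ does not depend on $G$. Choose $\kappa$ small and $A$ large, then $t$ small, and finally $\eta$ small. Then $\E R_m\le19\varepsilon r$ for large $m$. Replacing $\varepsilon$ by $\varepsilon/20$ completes the proof.
\end{proof}

\end{document}
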